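\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\OPT}{\operatorname{OPT}}
\title{Binary Search Trees with Deadlines and a Common\\ Maximum-Delay Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study self-adjusting binary search trees on $n$ keys when requests may
wait and one access clears every pending request for its key. The offline
optimum chooses both the service times and the rotations. For arbitrary
hard deadlines revealed on arrival, we give a deterministic online
algorithm of cost $O(\log\log n)\cdot\OPT+O(n)$. This matches the ratio of
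Tango trees for the special case in which nothing may wait.

The analysis takes Wilber's alternation bound along the time axis. An
online scheduler keeps this measure within a constant factor of the
offline cost, and a new online tree pays $O(\log\log n)$ per alternation
and per access.

We also consider per-key maximum delay with one continuous superadditive
penalty shared by all keys, such as linear waiting. Without deadlines,
this problem has the same competitive ratio as the classical search-tree
problem, up to a constant factor. It therefore admits a constant ratio
exactly when a dynamically optimal online search tree exists. With both
this penalty and deadlines, the $O(\log\log n)$ guarantee still holds.
\end{abstract}

\section{Introduction}\label{sec:intro}
A binary search tree can adapt to its requests by rotations. The dynamic
optimality question asks whether an online tree can do so within a constant
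factor of the best offline tree \cite{ST85}. The best published ratio is
$O(\log\log n)$, first obtained by Tango trees \cite{DHIP07}. In that
problem, both trees serve the requests in the order of arrival.

If requests may wait, the order becomes a decision. Accessing all keys in
increasing order costs $O(n)$, while accessing them in bit-reversal order
costs $\Omega(n\log n)$ in every tree \cite{Wil89}. An offline schedule that
picks its service times can thus gain a logarithmic factor. A classical
competitive guarantee says nothing about this stronger benchmark.

For lists, Lu, Ren, and Liu \cite{LRL26} showed that timing and
reorganization can be analyzed separately, and that waiting changes the
ratio of move-to-front by only a constant factor. Their model charges each
access the delay of the oldest request it clears, and it allows hard
deadlines. We ask whether the same conclusion holds for search trees, where
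the service order matters much more.

\subsection{Our contributions}
\begin{itemize}
\item \textbf{The Tango ratio under arbitrary deadlines.}
When deadlines are revealed on arrival, a deterministic algorithm pays
$O(\log\log n)\cdot\OPT+O(n)$ (Theorem~\ref{thm:main}). Windows may have any
lengths and may overlap or nest. The bound does not depend on the number of
requests or on the time horizon.
\item \textbf{An equivalence with dynamic optimality.}
Under per-key maximum delay with a common superadditive penalty and no
deadlines, every $c$-competitive classical tree gives an $O(c)$-competitive
algorithm, and conversely (Theorem~\ref{thm:transfer}). The reduction treats
the tree as a black box and also applies to randomized trees.
\item \textbf{An online tree for the time-axis Wilber bound.}
Given an online merge hierarchy of polylogarithmic height over the
accesses, our tree pays $O(\log\log n)$ per access and per alternation in
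those merges, plus $O(n)$ (Theorem~\ref{thm:tree}).
\end{itemize}

\subsection{Our techniques: measuring disorder along time}
\paragraph{Why the list rule is not enough.}
In a list, serving each page at its earliest deadline is $3$-competitive
\cite{LRL26}. In a tree, request all keys at once with deadlines in
bit-reversal order. The same rule loses $\Omega(\log n)$. Clearing
everything at each deadline also loses $\Omega(\log n)$: release the keys in
bit-reversal order with one distant deadline, and separate the releases by
urgent requests for a fixed key. Some requests must be served early, and
they must be selected with care.

\paragraph{Why only boundary keys are served early.}
We divide time into nested blocks. In each block we sort the accessed keys
and count how often consecutive keys come from different subblocks. When a
subblock opens, the scheduler examines the keys that are due in it. It
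immediately serves those adjacent to a key from an earlier sibling. A
counting lemma charges all alternations to the comparator, apart from those
between two keys that the comparator does not access in the block. The rule
ensures that almost every such alternation clears a request that the
comparator has already paid for.

\paragraph{Why a different tree is needed.}
Tango trees are analyzed with a hierarchy over keys, whereas our scheduler
controls a hierarchy over time. Our tree groups keys by the time of access
and searches over these groups by recursive halving. It keeps the extreme
keys of each recursive part on top, so a search skips an irrelevant part at
constant cost.

\paragraph{Why waiting pays for earlier access.}
Under a common penalty, the comparator pays for each time unit in which a
key remains pending. We show that an offline tree can keep that key
accessible at constant amortized cost per time unit. Serving one sorted
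batch per time unit is then optimal up to a constant factor.

\subsection{What the guarantees assume}
Table~\ref{tab:results} lists the results. Costs count accesses, rotations,
and waiting. Bookkeeping outside the tree is not charged. Penalties that
differ between keys or between requests are not covered.

\begin{table}[htbp]
\centering\small
\begin{tabularx}{\linewidth}{@{}p{.42\linewidth}X@{}}
\toprule
Setting & Result\\
\midrule
Known hard deadlines & Deterministic cost $O(\log\log n)\cdot\OPT+O(n)$.\\
Common superadditive penalty, no deadlines & Same ratio as the classical
problem up to a constant factor, deterministic or randomized.\\
Both together & Deterministic cost $O(\log\log n)\cdot\OPT+O(n)$.\\
\bottomrule
\end{tabularx}
\caption{The benchmark is always the unrestricted offline optimum.}
\label{tab:results}
\end{table}

\subsection{Related work and model distinctions}
\paragraph{Lists with waiting.}
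Azar, Lewkowicz, and Vainstein \cite{ALV24} obtained constant ratios for
list update with windows or delays, where one scan serves a whole prefix.
Ai, Li, and Stein \cite{ALS26} require a separate access for each request.
We use the per-page service rule of \cite{LRL26}, and we borrow its idea of
marking a service when the comparator has already cleared the request. We
know of no published $o(\log n)$ ratio for search trees with deadlines.

\paragraph{Classical search trees.}
Splay trees are now known to be $\widetilde O(\log\log n)$-competitive
\cite{CHH26}, and Greedy to be $O(\log\log n)$-competitive \cite{Lew26}.
The symmetry between keys and time comes from the geometric view
\cite{DHIKP09}. Blelloch and Dobson \cite{BD23} use Wilber's bound along
time and give an \emph{offline} tree within $O(\log\log n)$ of it on
permutations. Our tree is online. Its recursion follows van Emde Boas
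\cite{vEB77}, and its sum over scales resembles the key-space recursion of
Chalermsook, Chuzhoy, and Saranurak \cite{CCS20}. Our counting lemma is
related to the subadditivity of the alternation bound \cite{JLWY24}. The
decomposition in Section~\ref{sec:proof-transfer} adapts the ``tendons'' of
multi-finger simulations \cite{DILO13,CGKMS18}. Those simulations lose a
factor that grows with the number of fingers, which we must avoid.

\paragraph{Aggregation with deadlines.}
Serving additional requests in deadline order is standard in multi-level
aggregation \cite{BFNT17,AT19}. There the tree is fixed. Here each schedule
maintains its own tree.

\paragraph{Organization.}
Sections~\ref{sec:model}--\ref{sec:limits} present the model, the
algorithms, and the main statements. Sections~\ref{sec:proof-schedule}--\ref{sec:proof-transfer}
contain the proofs.

\section{The Model and Its Basic Operations}\label{sec:model}
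A binary search tree stores the keys $1,\dots,n$, where $n\ge4$. All
schedules start from the same tree. The input is a finite set of requests.
Each has a key, an arrival time $a\ge0$, and a deadline $d\in[a,\infty]$,
all revealed at time $a$. Every request must be cleared, no later than its
deadline.

\paragraph{Accesses and rotations.}
Accessing a key costs its depth, with the root at depth one. It clears the
pending requests for that key only. Any edge may be rotated at any time for
cost one, as in \cite{ST85}. Operations take no time.

\paragraph{Waiting.}
An \emph{episode} of a key runs from an arrival that makes the key pending
until its next access. An episode of length $t$ costs $f(t)$. We allow two
cases. In the first, $f=0$ and all deadlines are finite. In the second, $f$
is a known \emph{common superadditive penalty}: it is continuous,
nondecreasing, and unbounded, with $f(0)=0$ and $f(s+t)\ge f(s)+f(t)$. We
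then scale time so that $f(1)=1$, which gives $f(t)\ge\lfloor t\rfloor$.

\paragraph{Benchmarks.}
A comparator pays $C_O$ for accesses and rotations and $D_O$ for waiting.
The minimum total is $\OPT$. For a key sequence $\sigma$, the classical
optimum $\OPT_0(\sigma)$ is the least cost of accessing $\sigma$ in order.

\paragraph{Two standard facts.}
We apply the following to connected sets of nodes inside a larger tree.
Subtrees hanging from the set are carried along unchanged. A \emph{top
subtree} is a set of nodes closed under taking parents.
\begin{enumerate}
\item[(R1)] Two search trees on the same $k$ keys are at most $2k$ rotations
apart \cite{STT88}.
\item[(R2)] A node with AVL subtrees of heights $h,h'$ can be \emph{joined}
into one AVL tree by $O(1+|h-h'|)$ rotations. If $x$ belongs to, or hangs
directly from, an AVL tree with $k$ nodes, then $O(1+\log k)$ rotations
\emph{split} it: they bring $x$ to the top, with the tree's smaller and
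larger nodes forming two AVL trees \cite[Section~6.2.3]{Knu98}.
\end{enumerate}

\section{Choosing Which Keys to Serve Early}\label{sec:algorithm}
Assume for now that all deadlines are finite. At each timestamp we place
arrivals first, then the comparator's operations, and then the deadlines,
one at a time in a fixed order. Every deadline is thus a distinct event,
even if its request has been cleared. The \emph{due date} of a pending key
is the earliest deadline of its pending requests.

Put $H=\lceil\log_2n\rceil+1$ and $L=C(H+1)^2$, where $C$ is a sufficiently
large absolute integer. The scheduler keeps nested open \emph{blocks} of
time, one at each level $0,\dots,H$. A block $w$ has a \emph{target} $e(w)$
at which it plans to close. A level-$h$ block \emph{overflows} once at least
$L2^h$ accesses have been made since it opened.

\begin{algorithm}[htbp]
\caption{Boundary Scheduler}\label{alg:schedule}
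\begin{algorithmic}[1]
\Procedure{Open}{$h$}
\State Open a level-$h$ block $w$. If $h<H$, its parent $u$ is the open level-$(h+1)$ block.
\State $e(w)\gets\min\{e(u),\text{ the $2^h$-th earliest due date}\}$, with missing values equal to $\infty$.
\State $W(w)\gets$ the pending keys due no later than $e(w)$.
\State $P(w)\gets$ the keys accessed in earlier children of $u$, or $\varnothing$ if $h=H$.
\State Access, in increasing order, each key of $W(w)\setminus P(w)$ that is adjacent to a key of $P(w)$ in the sorted order of $P(w)\cup W(w)$.\label{line:batch}
\EndProcedure
\State Before the first arrival, call \textsc{Open}$(H),\dots,$\,\textsc{Open}$(0)$.
\For{each deadline event}
\State If its request is pending, access its key.\label{line:forced}
\While{some open block has reached its target or overflowed}
\State Let $h$ be the highest such level, and close the open blocks of levels $0,\dots,h$.
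\State Call \textsc{Open}$(h),\dots,$\,\textsc{Open}$(0)$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

The accesses in line~\ref{line:batch} form the \emph{batch} of $w$. Those in
line~\ref{line:forced} are \emph{forced}. For example, if $P(w)=\{2,9\}$ and
$W(w)=\{3,4,5,6,9,12,15\}$, the batch is $3,6,12$.

Forced accesses meet all deadlines. A newly opened block has its target in
the future, so the inner loop repeats only when a nonempty batch causes an
overflow. Every access clears a request, so the loop terminates. The
scheduler never inspects the search tree.

\begin{theorem}[Search trees with deadlines]\label{thm:main}
Suppose deadlines are revealed on arrival, and $f$ is zero or a common
superadditive penalty. There is a deterministic online algorithm such that,
on every finite input,
\[
 \ALG\le O(\log\log n)\cdot\OPT+O(n).
\]
The implied constants are absolute.
\end{theorem}

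\section{Comparing Schedules by Alternations}\label{sec:comparison}
The blocks of a run form a finite forest. A \emph{family} $F$ assigns to
each block $u$ a key set $F(u)$ that contains
\[
 F^\circ(u)=\bigcup_{w\text{ child of }u}F(w).
\]
A set $X$ of timed accesses defines a family: $X(u)$ consists of the keys
accessed while $u$ is open. We write $|X|$ for the number of accesses.

Let $w_1,\dots,w_k$ be the children of $u$ in time order. List the pairs
$(p,j)$ with $p\in F(w_j)$ lexicographically, and call $j$ the \emph{label}
of the pair. This list is the \emph{word} of $F$ at $u$. Let $\mu_u(F)$ count
its label changes, and put
\[
 M(F)=\sum_u\mu_u(F).
\]
Shrinking the sets of a family cannot increase $M$. The first statement is
a form of Wilber's bound \cite{Wil89}, with keys and time exchanged.

\begin{lemma}[Alternation bound]\label{lem:wilber}
If $X$ is the set of accesses of a comparator, then $|X|\le C_O$ and
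$M(X)\le6C_O$.
\end{lemma}

\subsection{What the scheduler preserves}
A set of timed accesses \emph{covers} the input if every request's window
$[a,d]$ contains an access to its key. Within a timestamp, these accesses
are placed like a comparator's operations.

\begin{theorem}[Scheduling]\label{thm:schedule}
Let $Y$ be the set of accesses of Algorithm~\ref{alg:schedule}. For every
finite covering set $X$,
\[
 |Y|+M(Y)=O\bigl(|X|+M(X)\bigr).
\]
\end{theorem}
The bound on $|Y|$ needs proof. A key served early may be requested again
with a tighter window, and one comparator access can clear many such
requests.

\subsection{What the tree pays}
A \emph{merge stack} holds groups of \emph{elements}. Elements have keys and
are ordered by key, with ties broken by creation time. Initially there is
one group, with one element per key. A \emph{push} requests an access to a
key and puts a new element with that key on the stack as a singleton group.
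A \emph{merge} unites the top two groups. Its \emph{alternations} are the
consecutive pairs of the union that have one element from each group.

\begin{theorem}[A tree for merge stacks]\label{thm:tree}
Let $K\ge2$ be a known power of two. Consider an online sequence of $m$
pushes and $m$ merges with $\alpha$ alternations in total. Suppose the stack
never has more than $K$ groups, each element takes part in at most $K$
merges, and $n+m\le2^K$. From any initial tree, a deterministic online
algorithm performs the $m$ accesses at total cost $O((m+\alpha)\log K+n)$.
\end{theorem}
The blocks supply merge stacks with $K=O(\log^3n)$ and
$O(|Y|+M(Y))$ alternations. The three statements then give
Theorem~\ref{thm:main} for $f=0$.

\section{Waiting Without Deadlines}\label{sec:transfer}
Let $f$ be a common superadditive penalty. At each integer time $i\ge0$,
list in increasing order the distinct keys requested during $(i-1,i]$. The
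concatenation $\sigma$ of these lists is the \emph{rounded sequence}.

\begin{theorem}[Transfer for maximum delay]\label{thm:transfer}
For a common superadditive penalty, every feasible comparator satisfies
\begin{equation}\label{eq:transfer}
 \OPT_0(\sigma)=O(C_O+D_O).
\end{equation}
On inputs without deadlines, the following hold for deterministic
algorithms, and in expectation against an oblivious adversary.
\begin{enumerate}
\item A classical online algorithm of cost at most $c\OPT_0+\beta$ gives an
online algorithm with waiting of cost at most $O(c)\OPT+2\beta$.
\item An online algorithm with waiting of cost at most $c\OPT+\beta$ gives a
classical online algorithm of cost at most $c\OPT_0+\beta$.
\end{enumerate}
\end{theorem}

The proof rests on an offline simulation. Let $T_0,\dots,T_r$ be search
trees, where step $i$ turns $T_{i-1}$ into $T_i$ by rearranging a possibly
empty top subtree $\tau_i$. A \emph{hold} is a key $x$ together with an
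interval of steps $[s,t]\subseteq[1,r]$ such that $x\in\tau_s$. Its length
is $t-s+1$.

\begin{lemma}[Holding keys]\label{lem:hold}
Given holds of total length $\Lambda$, prescribe for each step any subset of
the keys held at that step. There is an execution from $T_0$ to $T_r$ that
accesses these subsets in turn, each in decreasing order, at total cost
$O(\Lambda+\sum_i|\tau_i|)$.
\end{lemma}
The lemma moves accesses later in time. Applied to the reversed comparator,
it moves them earlier, and the comparator's waiting cost pays for the holds.

\section{Limits of the Results}\label{sec:limits}
\paragraph{Different penalties for different keys.}
One cannot in general replace a penalty by the deadline at which it reaches
one. Give the $j$-th key in bit-reversal order the penalty $4^jt$, and
request it at time $1-2\cdot4^{-j}$. The resulting windows are disjoint and
force cost $\Omega(n\log n)$. Serving all keys at time one costs $O(n)$,
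including waiting. Our proofs give no guarantee for such penalties.

\paragraph{A constant-loss transfer for deadlines.}
Theorem~\ref{thm:main} uses a specific tree. Improving its ratio would
improve on Tango trees, since zero-length windows give the classical
problem. We do not prove the converse, that dynamic optimality implies a
constant ratio under arbitrary deadlines.

\section{The scheduling comparison}\label{sec:proof-schedule}
\subsection{The alternation bound}
\begin{proof}[Proof of Lemma~\ref{lem:wilber}]
Each access costs at least one, so $|X|\le C_O$. Modify the comparator to
rotate each accessed key to the root, access it, and rotate it back. A key
is \emph{touched} when it is accessed or is an endpoint of a rotated edge.
Let $E(u)$ be the set of keys touched during $u$. An access at depth $d$ now
touches $d$ keys, and an original rotation touches two. The sizes $|E(u)|$
at level zero therefore sum to at most $2C_O$.

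Consider a label change at $u$ between $(p,i)$ and $(q,j)$, named so that
$i<j$. Let $I$ be the closed key interval with ends $p$ and $q$. The highest
key of $I$ changes only by a rotation that touches both its old and its new
value. Let $z$ be the highest key of $I$ when $w_i$ closes. Since $p$ was
highest when accessed in $w_i$, we have $z\in E(w_i)$. Since $q$ is highest
when accessed in $w_j$, the key $z$ is also touched in a later child of $u$.

Charge the label change to $(z,i)$. This pair is charged at most twice with
$p\ne q$ and at most once with $p=q$. The number of pairs $(z,i)$ with $z$
touched in $w_i$ and in a later child is $\sum_i|E(w_i)|-|E(u)|$. Hence
$\mu_u(X)\le3(\sum_i|E(w_i)|-|E(u)|)$ above level zero. The sum telescopes
to at most $6C_O$.
\end{proof}

\subsection{Counting with two colors}
Let $X$ and $Z$ be families with $X(u)\subseteq Z(u)$ for all $u$, and
$X(u)=X^\circ(u)$ above level zero. At a block $u$, call the keys of $X(u)$
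\emph{red} and the other keys \emph{blue}. A key is \emph{shared} if it lies
in $Z(w)$ for at least two children $w$. Two consecutive keys of
$Z^\circ(u)$ form a \emph{bad pair} if both are blue, neither is shared, and
they come from different children. Let $b$ count bad pairs over all blocks,
and put $\|Z\|=\sum_u|Z(u)\setminus Z^\circ(u)|$.

\begin{lemma}[Two colors]\label{lem:colors}
$M(Z)=O(M(X)+\|Z\|+b)$.
\end{lemma}
\begin{proof}
Put $\delta(u)=\sum_w|Z(w)|-|Z^\circ(u)|$, summing over the children of $u$.
There are at most $\delta(u)$ shared keys, and telescoping gives
$\sum_u\delta(u)\le\|Z\|$. Call two consecutive keys of $Z^\circ(u)$
\emph{mixed} unless both are unshared and come from the same child. Then
$\mu_u(Z)$ is at most $\delta(u)$ plus the number of mixed pairs. At most
$2\delta(u)$ mixed pairs contain a shared key. Every other mixed pair is bad
or contains a red key.

Cut the sorted set $Z^\circ(u)$ at its red keys into \emph{segments}, each
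including its red ends. A segment has at most two consecutive pairs that
contain a red key. It remains to count the segments that contain a mixed
pair. Each is of one of the following kinds.
\begin{enumerate}
\item It lacks a red end. There are at most two such segments. A mixed pair
requires two children with nonempty sets, and at most $\|Z\|$ blocks have
two such children.
\item It contains a shared key or a bad pair. Over all blocks, there are at
most $2\|Z\|+b$ such segments.
\item Its red ends are unshared and come from different children. There are
at most $\mu_u(X)$ such segments at $u$.
\item None of the above holds. Then its red ends come from one child $w$,
and its interior is nonempty and comes entirely from another child.
\end{enumerate}
Let $d(u)$ count the last kind. A \emph{red link} of $u$ is a consecutive
pair of $Z(u)$ with both keys in $X(u)$. Let $\rho(u)$ be the number of red
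links. The ends of a segment of the last kind form a red link of $w$ but not
of $u$. Above level zero, a red link of $u$ either lies in $X(w)$ for some
child $w$, and is then a red link of $w$, or gives a label change in the
word of $X$. Thus
\[
 \rho(u)\le\sum_w\rho(w)-d(u)+\mu_u(X).
\]
The values of $\rho$ at level zero sum to at most $\|Z\|$. Hence
$\sum_ud(u)\le\|Z\|+M(X)$, which completes the count.
\end{proof}

\subsection{Charging the scheduler's accesses}
\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
Write $m=|Y|$ and $Z(u)=X(u)\cup Y(u)$. The \emph{home} of an access of $Y$
is the lowest block open when it is made.

\emph{Aborted blocks.}
A block is \emph{aborted} if it closes before its target, and
\emph{complete} otherwise. A complete block $w$ satisfies
$W(w)\subseteq Y(w)$, since these keys are due by $e(w)$. Let $J$ be the sum
of $|W(w)|$ over aborted blocks. A child's target is never later than its
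parent's. Blocks are therefore aborted only when the highest block being
closed has overflowed. If that block has level $h$, the closing adds less
than $2^{h+1}$ to $J$, because $|W(w)|\le2^g$ at level $g$. At most
$m/(L2^h)$ level-$h$ blocks overflow. Consequently
\begin{equation}\label{eq:abort}
 J\le2(H+1)m/L.
\end{equation}

\emph{Marks.}
For $y\in Y$, take the request with the earliest deadline among those that
$y$ clears. This deadline is at most the target of the home of $y$. Choose
an access of $X$ covering that request, and call it the \emph{witness} of
$y$. Say that $y$ is \emph{marked} if its witness precedes it. Forced
accesses are marked. The request arrived after the scheduler's previous
access to the same key, if any. Marked accesses thus have distinct
witnesses, and there are at most $|X|$ of them.

If $y$ is unmarked and its home $v$ is complete, then its witness occurs
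after $y$ and before $e(v)$. Its key then belongs to $X(v)$. It follows that
each key of $Z(u)\setminus Z^\circ(u)$ comes from an access of $X$ at level
zero, a marked access with home $u$, or the batch of an aborted block $u$.
Hence
\begin{equation}\label{eq:size}
 \|Z\|\le2|X|+J.
\end{equation}

\emph{Bad pairs.}
Let $p,q$ be a bad pair at $u$, where $q\in Y(w)$ and $p$ comes from a child
earlier than $w$. Choose an access $y$ to $q$ made during $w$. At most $J$
accesses belong to batches of aborted blocks, and each accounts for at most
two bad pairs per level. Suppose $y$ is not one of them.

Then the deadline of its request occurs while its home is open, so its
witness occurs before $u$ closes. Since $q$ is blue, the witness precedes
the opening of $u$. The request was therefore pending when $w$ opened, with
deadline at most $e(w)$. This shows that $q\in W(w)$. There are at most $2J$
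such pairs with $w$ aborted.

If $w$ is complete, then $P(w)\cup W(w)\subseteq Z^\circ(u)$. So $p$ and $q$
are adjacent in $P(w)\cup W(w)$, with $p\in P(w)$ and $q\notin P(w)$. The
batch of $w$ therefore accesses $q$. That access is marked, since otherwise
$q\in X(w)$. A marked batch access accounts for at most two such pairs, both
at the parent of its home. In total,
\begin{equation}\label{eq:bad}
 b\le2|X|+2(H+1)J.
\end{equation}

\emph{The number of accesses.}
Let $w$ be a child of $u$. Its batch has at most two keys in each gap of
$P(w)$, including the two unbounded gaps. Keys in different gaps lie in
different runs of the label of $w$ in the word of $Y$ at $u$. The first
child with any access has an empty batch. The batches of the children thus
have at most $2\mu_u(Y)$ keys in total. Level-$H$ batches are empty and
forced accesses are marked, so
\begin{equation}\label{eq:count}
 m\le|X|+2M(Y).
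\end{equation}

Lemma~\ref{lem:colors} and \eqref{eq:abort}--\eqref{eq:bad} give an absolute
constant $c$, independent of $C$, with
\[
 M(Y)\le M(Z)\le c\bigl(M(X)+|X|+(H+1)J\bigr)
 \le c\bigl(M(X)+|X|\bigr)+\frac{2c}{C}\,m.
\]
Take $C\ge8c$. Substitution in \eqref{eq:count} bounds $m$, and then $M(Y)$,
by $O(|X|+M(X))$.
\end{proof}

\section{The search tree}\label{sec:proof-tree}
We prove Theorem~\ref{thm:tree} and then apply it to the scheduler.

\subsection{Elements and pieces}
We maintain a virtual search tree on all elements. It determines the real
tree: the root of each key interval is the key of the highest element whose
key lies in that interval.

A new element is inserted as a leaf. It is a descendant of its predecessor,
which has the same key, so the real tree does not change. Rotating an
element $c$ over its parent $g$ changes the highest element only in
intervals that contain both and had $g$ highest. Suppose this changes the
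root of some key interval. Then the key of $c$ is a child of the key of $g$
in the real tree, and the change is the rotation of that edge. It therefore
suffices to count virtual rotations. Each pushed element will reach the
virtual root, where its key is accessed at cost one.

Number stack positions $1,\dots,K$ from the bottom. A \emph{range} is a
dyadic interval of positions. If $|R|>1$, write $R^-$ and $R^+$ for the
lower and upper halves of $R$. Sort the elements whose position is in $R$,
and break this sequence wherever an element with position above $R$ lies in
between. The resulting nonempty sets are the \emph{$R$-pieces}. An $R$-piece
$Q$ contains at most one $R^+$-piece $Q^+$. Its other elements form
$R^-$-pieces, at most one in each gap of $Q^+$.

Each group $G$ receives an AVL tree $B_G$ when it is formed. A piece $Q$ of
a one-position range is a \emph{base piece}; it is an interval of a group
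$G$. An element of $Q$ is \emph{exposed} if it lies on the path in $B_G$
from the root to $\min Q$ or to $\max Q$. The other elements of $Q$ form
whole subtrees of $B_G$. Every exposed element except the highest has one of
its two subtrees inside $Q$. By AVL balance, there are
$O(1+\log|Q|)=O(K)$ exposed elements.

Each piece has an open form and a closed form.
\begin{itemize}
\item The \emph{open form} of a base piece is an AVL tree on its exposed
elements, with the remaining subtrees of $B_G$ hanging from it.
\item The open form of any other piece is the closed form of $Q^+$, with the
closed forms of the $R^-$-pieces hanging in its gaps. If $Q^+$ is absent, it
is the closed form of the only $R^-$-piece.
\item The \emph{closed form} results from the open form by rotating $\max Q$
to the top and then $\min Q$ to the top. Opening reverses these rotations.
\end{itemize}
In a closed piece with at least two elements, the minimum is the root and
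the maximum is its right child. Opening or closing a base piece costs
$O(\log K)$. For other pieces it costs $O(1)$, because both extremes have
depth at most four in the open form. Between stack operations, the virtual
tree is the closed form of the unique piece of $[1,K]$.

\subsection{Pushes}
Suppose an element $x\notin Q$ hangs directly from a closed piece $Q$. To
\emph{lift} $x$ through $Q$ is to move it above $Q$, leaving the parts of
$Q$ smaller and larger than $x$ in closed form on its two sides. If $x$ is
outside $[\min Q,\max Q]$, at most two rotations suffice. Otherwise we open
$Q$ and proceed as follows.

If $Q$ is not a base piece, lift $x$ through the $R^-$-piece from which it
hangs, if any. Then lift it through $Q^+$, if present. The two parts of $Q$
are now in open form, and we close them. This costs $O(1)$ apart from the
recursive lifts.

If $Q$ is a base piece, rotate $x$ over its unexposed ancestors in $Q$, say
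$g$ of them. These are exactly the elements that become exposed in the two
parts, and they now form two paths below $x$. Split the AVL tree of
previously exposed elements at $x$. On each side, balance the path by (R1),
concatenate it with the adjacent AVL tree by (R2), and close the part. This
costs $O(g+\log K)$.

To push $x$ at position $j+1$, insert it as a leaf, lift it through the
whole tree, and access it. The pieces of all ranges below $j+1$ are now
correct. Each range containing $j+1$ has at most one part on each side of
$x$. Open these parts from the largest range to the smallest. This leaves
$x$ on top, with the pieces of the lower sibling ranges nested beneath it,
higher positions first. Now close the single new piece of each range
containing $j+1$, from the smallest range to the largest. The invariant is
restored at additional cost $O(\log K)$.

A \emph{cut} of $R$ is a lift through an $R$-piece $Q$ with
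$\min Q<x<\max Q$, where $R$ lies below the position of $x$. Each cut adds
one $R$-piece. Only $O(\log K)$ lifts per push concern ranges containing the
position of $x$. Any other lift that is not a cut costs $O(1)$ and is
charged to its caller.

\begin{lemma}[Number of cuts]\label{lem:cuts}
The ranges of any one size receive at most $\alpha$ cuts in total.
\end{lemma}
\begin{proof}
Fix $R=[i,j]$ and a maximal period during which position $i$ is occupied.
Elements enter $R$ in \emph{shipments}: a pushed singleton, the initial
group, or a group merged from position $j+1$ into position $j$. At the end
of the period, all shipments form one group. Sort it and label its elements
by shipment.

Two consecutive elements with different labels form an alternation of the
merge that first united them. The lower position of that merge is in $R$.
If such merges have $\alpha_R$ alternations during the period, there are at
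most $\alpha_R+1$ runs of equal labels.

Every cut of $R$ is made by an element that later enters from position
$j+1$. Cutting elements of one shipment lie in different gaps of the union
of the earlier shipments, hence in different runs. The first shipment has at
least one run and makes no cut. So the period has at most $\alpha_R$ cuts.
Ranges of one size are disjoint, and summing proves the claim.
\end{proof}

Thus all pushes cost $O((m+\alpha)\log K)$, plus $O(1)$ for each element
newly exposed in a base lift. We count those elements with the merges.

\subsection{Merges}
Let $G$ and $G'$ be the top groups, at positions $j$ and $j+1$, and put
$N=|G|+|G'|$. The group $G'$ is a single base piece. Let $Q_1,\dots,Q_k$ be
the base pieces of $G$. Then $k$ is at most one more than the number of
alternations of this merge.

Open the unique piece of each range containing $j+1$, from largest to
smallest. Then open all pieces of each range ending at $j$, in the same
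order. Now $G\cup G'$ is a top subtree. We rebuild it as one base piece, as
described below, and close the ranges containing $j$ from smallest to
largest. Pieces of ranges below $j$ do not change.

A range ending at $j$ has one piece, plus one for each cut since the stack
last had height $j$. By Lemma~\ref{lem:cuts}, all opening and closing in
merges costs $O((m+\alpha)\log K)$.

For the rebuilding we use the inequality
\begin{equation}\label{eq:log}
 \log_2s\le2\log_2K+s/K^2\qquad(s\ge1).
\end{equation}
First restore $B_{G'}$ by applying (R1) to its exposed elements. Next
arrange the exposed elements of each $Q_i$ in their ancestor order from
$B_G$, and join upward along the two boundary paths. The hanging subtrees
have nondecreasing heights along each path, so the join costs telescope, as
in the usual analysis of an AVL split. This turns $Q_i$ into an AVL tree at
cost $O(1+\log|Q_i|)$. The same bound covers all elements of $Q_i$ exposed
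by lifts since $G$ was formed, because exposed elements stay exposed. By
\eqref{eq:log}, these costs total $O(k\log K+N/K)$.

We now have a host AVL tree with $k$ AVL trees hanging in distinct gaps.
Absorb the middle hanging tree into the host by $O(1)$ splits and joins.
Split the host at one of the absorbed elements, recurse on each side that
still has a hanging tree, and join the results. There are $k$ calls, and a
call on $s$ elements costs $O(1+\log s)$. The recursion has depth at most
$K+1$, and calls at one depth involve disjoint elements. By \eqref{eq:log},
the cost is again $O(k\log K+N/K)$. The result is $B_{G\cup G'}$. Arranging
its exposed elements into the open form costs $O(1+\log N)$.

The values of $k$ sum to at most $m+\alpha$, and the values of $N$ sum to at
most $K(n+m)$. The initial tree is put in the required form at cost $O(n)$
by (R1). This proves Theorem~\ref{thm:tree}.\qed

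\subsection{Serving the schedule}
\begin{lemma}[Cost of the schedule]\label{lem:serve}
The accesses $Y$ of Algorithm~\ref{alg:schedule} can be performed online at
cost $O((|Y|+M(Y))\log\log n+n)$.
\end{lemma}
\begin{proof}
Use a fresh merge stack for each level-$H$ block. Such a block has target
$\infty$, because $2^H>n$. All but the last therefore overflow and contain
at least $n$ accesses, which absorbs their additive $O(n)$ terms.

Each open block keeps one group, omitted while empty. Its batch is
assembled by balanced binary merging. Forced accesses are merged one at a
time into the level-zero group. When a block closes, its group is merged
into its parent's group, or into the initial group at level $H$. For the
analysis, finish the outstanding merges at the end of the input.

Let $u$ have level $h\ge1$. Each child $w$ other than the last either
overflows or reaches a target earlier than $e(u)$. In the second case
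$|W(w)|=2^{h-1}$. Either way, $w$ contains at least $2^{h-1}$ accesses. Since
$u$ has not overflowed when its last child opens, it has at most $2L$
children. A level-zero block has at most $L$ accesses, and a level-$H$ block
has at most $L2^H+n$. The stack thus has height $O(H)$, and each element
takes part in $O(HL)$ merges. Theorem~\ref{thm:tree} applies with
$K=O(H^3)$.

Merges within sorted batches, merges of forced accesses, and merges into
initial groups have $O(|Y|)$ alternations in total. For a block $u$ above
level zero with a batch of size $s$, sort its elements and label them by
child, giving the batch its own label. There are at most $\mu_u(Y)+2s$ label
changes. Merging a child creates at most two alternations per run of its
label, and the first nonempty part needs no merge. These merges therefore
have at most $2\mu_u(Y)+4s$ alternations. The total is $O(|Y|+M(Y))$.
\end{proof}

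\begin{proof}[Proof of Theorem~\ref{thm:main} for $f=0$]
The accesses $X$ of an optimal schedule cover the input.
Lemma~\ref{lem:wilber} and Theorem~\ref{thm:schedule} give
$|Y|+M(Y)=O(\OPT)$. Apply Lemma~\ref{lem:serve}.
\end{proof}

\section{The transfer for maximum delay}\label{sec:proof-transfer}
\subsection{Holding keys near the root}
\begin{proof}[Proof of Lemma~\ref{lem:hold}]
Let $S_i$ be the set of keys with a hold $[s,t]$ such that $s\le i<t$. Then
$S_0=S_r=\varnothing$ and $\sum_i|S_i|\le\Lambda$. Every key held at step
$i$ lies in $S_{i-1}\cup\tau_i$.

\emph{The representation.}
Call a node of $T_i$ \emph{active} if its subtree meets $S_i$. A
\emph{junction} is a node that belongs to $S_i$ or has two active children.
The \emph{stem} of a junction $v$ is the maximal path of non-junctions
immediately above it. Let $z_1<\dots<z_{k+1}$ be the stem nodes smaller than
$v$, if any. They occur in this order from top to bottom. Call $z_{k+1}$ a
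\emph{cap} and $z_1,\dots,z_k$ its \emph{chain}. The stem nodes larger than
$v$ give another cap and chain. We describe only the smaller side, since the
other is symmetric.

The \emph{frame} consists of all junctions and caps, and has at most
$6|S_i|$ nodes. The left subtrees of $z_1,\dots,z_{k+1}$ are inactive.
Together with the chain they fill one gap of the frame, because the nearest
smaller ancestor of $z_1$, if it exists, is a junction or a cap.

The simulating tree $U_i$ has the frame as a top subtree, in any shape. Each
chain hangs in its gap as a connected subtree, in the shape produced below.
Each maximal inactive subtree of $T_i$ hangs unchanged in its gap among the
active nodes. In particular, $U_0=T_0$ and $U_r=T_r$.

\emph{One step.}
Start from $U_{i-1}$. The set $\tau_i$ meets each chain in an initial
segment. \emph{Pop} these nodes one at a time: rotate right at the chain's
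root until that root is the chain's minimum, and then remove it from the
chain. Call what is left of a chain, if nonempty, a \emph{remnant}.

The old frame and $\tau_i$ now form a top subtree. For active nodes this
follows from the pops. If a maximal inactive subtree meets $\tau_i$, the
keys bounding it are its ancestors in $T_{i-1}$. They lie in $\tau_i$, and
the subtree hangs from one of them.

The subtree of $T_{i-1}$ rooted at a remnant's first node avoids $\tau_i$.
It is unchanged in $T_i$ and gains no held key. There are two possibilities.
If the remnant's junction becomes inactive, the whole remnant does too.
Otherwise the remnant \emph{survives} as a consecutive part of a new chain,
and its old cap is the next node of that chain or the cap of that chain.

Let $F$ consist of the old frame, $\tau_i$, and the remnants that become
inactive. This is a top subtree containing all keys held at step $i$. Turn
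it into a decreasing path and rotate its nodes to the root in turn,
accessing the prescribed keys. This costs $O(|F|)$.

Every node active in $T_i$ lies in $F$ or in a surviving remnant. Shape each
new chain as follows. Its nodes from $F$ form a path of right children. A
remnant whose old cap belongs to the chain becomes the left subtree of that
node; we say it is \emph{wrapped}. A remnant whose old cap is still a cap
comes last in its chain, and continues the right path. Remnants keep their
shapes. This defines $U_i$.

The nodes of $F$ form a top subtree of $U_i$. Indeed, its active nodes lie
above the remnants. Its inactive nodes form top subtrees of maximal inactive
subtrees, and the inactive subtrees adjacent to nodes of a surviving remnant
contain no node of $F$. Each gap of $F$ holds the same subtree before and
after the step: either a surviving remnant with its inactive subtrees, or an
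unchanged inactive subtree. By (R1), we reach $U_i$ with $O(|F|)$ rotations.

A node can become active in step $i$ only if it lies in $\tau_i$. So nodes
become inactive at most $\sum_i|\tau_i|$ times, and the sizes $|F|$ sum to
$O(\Lambda+\sum_i|\tau_i|)$. It remains to count the rotations in pops.

\emph{Heights of wrapped remnants.}
The \emph{left height} of a tree is the largest number of left edges on a
path from its root. We claim that the left heights of all wrapped remnants
sum to at most $2\Lambda$.

If a remnant is wrapped at step $i$, its junction $v$ stays active but
ceases to be a junction. Either $v\in S_{i-1}\setminus S_i$, or a child
subtree of $v$ becomes inactive. Let $x=v$ in the first case. Otherwise let
$x$ be a key of $S_{i-1}$ in that child subtree. In both cases $x$ has a
hold $[s,i]$ with $s<i$, and $v$ is the lowest active node on the path to
$x$ in $T_i$. Each hold is therefore chosen at most twice, once for each
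side of $v$.

Every node of the remnant is an ancestor of $x$ in $T_{i-1}$. If it avoided
$\tau_{s+1},\dots,\tau_{i-1}$, it was also an ancestor of $x$ in $T_s$, and
so belongs to $\tau_s$. It was thus in $F$ at some step from $s$ to $i-1$.
At the last such step, it was placed in its chain with no left edge above
it. Pops never increase this number of left edges, and a wrap adds one. The
left height is at most $i-s$, which proves the claim.

\emph{Rotations in pops.}
Each such rotation adds one node to the right spine of a chain; call the
node \emph{raised}. A raised node leaves the spine when it is popped,
becomes inactive, or is wrapped. The first two events occur
$O(\sum_i|\tau_i|)$ times.

In the third event, charge the node's previous wrap, which exists because
only wraps put chain nodes off the spine. Let $A$ be the tree wrapped then.
Until its remaining nodes are wrapped again, all together, the pops perform
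an in-order traversal of $A$. The raised nodes of $A$ still on the spine are
the larger ancestors in $A$ of its last popped node. Their number is at most
the left height of $A$. By the claim, the third event occurs at most
$2\Lambda$ times.
\end{proof}

\subsection{Rounding the comparator}
We need the following standard normal form \cite{Luc88}, and include a
proof.

\begin{lemma}[Top-subtree form]\label{lem:normal}
An execution of cost $C_O$ can be replaced by one with the same initial tree
and accesses, in which the only change at each access is a rearrangement of
a top subtree containing the accessed key. These subtrees have total size at
most $2C_O$, and no other changes occur.
\end{lemma}
\begin{proof}
Add rotations that bring each accessed key to the root and back, and
postpone all rotations. At an access to $x$, form a graph on the keys with
one edge for each postponed rotation. Color the keys by connected component.
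Contract each tree edge whose ends have the same color. A rotation within a
color changes neither the contracted tree nor its node sets. Hence each
color class is connected throughout, and rotations in different classes
commute. The postponed rotations bring $x$ to the root, so its class is a
top subtree. Execute the rotations of that class only. Its size is at most
one more than their number. Summing over accesses gives the bound.
\end{proof}
This conversion is online. Our upper bounds therefore also hold in the model
that permits only rearrangements of a top subtree at each access.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Apply Lemma~\ref{lem:normal} to the comparator. For each integer $i\ge0$,
combine the rearrangements made during $(i-1,i]$ into one rearrangement of
their union $\tau_i$, which is again a top subtree. Then
$\sum_i|\tau_i|\le2C_O$.

Reverse this sequence of steps. For each comparator episode $[a,t]$ of a key
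$x$, hold $x$ from step $\lceil t\rceil$ back to step $\lceil a\rceil$. This
is a valid hold because $x\in\tau_{\lceil t\rceil}$. Its length is at most
$\lfloor t-a\rfloor+2\le f(t-a)+2$, so $\Lambda\le D_O+2C_O$. Every key
requested during $(i-1,i]$ is held at step $i$. Prescribe these keys in
Lemma~\ref{lem:hold} and reverse the resulting execution. It starts from the
initial tree and accesses $\sigma$ at cost $O(C_O+D_O)$. This proves
\eqref{eq:transfer}.

For the first reduction, pass each sorted list to the classical algorithm at
its integer time. Each episode has length at most one and costs at most one,
which is no more than its access. The total is at most
$2c\OPT_0(\sigma)+2\beta$. The sequence $\sigma$ depends only on the input,
so the bound also holds in expectation.

For the converse, release the $i$-th classical request at time $in$. The
optimum of this timed input is at most the classical optimum. Simulate the
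given algorithm during $[in,(i+1)n)$, copying its rotations and its access
to the requested key. If it makes no such access, perform one at cost at
most $n$. An episode containing $k$ such intervals pays at least
$f(kn)\ge kn$, which covers the added accesses.
\end{proof}

\subsection{Deadlines together with waiting}
\begin{proof}[Proof of Theorem~\ref{thm:main} for a common superadditive penalty]
Replace the deadline $d$ of a request arriving at $a$ by
$\min\{d,\lceil a\rceil\}$. Run Algorithm~\ref{alg:schedule} with the tree of
Lemma~\ref{lem:serve}. Every episode costs at most one, so the total waiting
cost is at most $|Y|$.

Let $X_1$ be the accesses of an optimal schedule for the original input. Let
$X_2$ be those of an optimal classical execution of the rounded sequence,
performed at the integer times. Then $X=X_1\cup X_2$ covers the modified
input. By \eqref{eq:transfer} and Lemma~\ref{lem:wilber},
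$|X_j|+M(X_j)=O(\OPT)$ for $j=1,2$.

Apply Lemma~\ref{lem:colors} with $X_1$ as the red family inside $X$. Each
bad pair is a label change of $X_2$, and $\|X\|\le|X|$. Hence
$|X|+M(X)=O(\OPT)$. Theorem~\ref{thm:schedule} and Lemma~\ref{lem:serve}
complete the proof.
\end{proof}

\section*{Disclosure of AI Authorship}
This paper and its proofs were produced by an AI language model. The proofs
have not been refereed or machine-checked.

\begin{thebibliography}{99}\small
\bibitem{ALS26} I.~S. Ai, J.~Li, and C.~Stein. List update with time windows
and delays without batch-serving. arXiv:2611.17083, 2026.
\bibitem{ALV24} Y.~Azar, S.~Lewkowicz, and D.~Vainstein. List update with
delays or time windows. \emph{ICALP}, 2024. arXiv:2304.06565.
\bibitem{AT19} Y.~Azar and N.~Touitou. General framework for metric
optimization problems with delay or with deadlines. \emph{FOCS}, 2019.
\bibitem{BD23} G.~E. Blelloch and M.~Dobson. The geometry of tree-based
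sorting. \emph{ICALP}, 2023. arXiv:2110.11836.
\bibitem{BFNT17} N.~Buchbinder, M.~Feldman, J.~Naor, and O.~Talmon.
$O(\text{depth})$-competitive algorithm for online multi-level aggregation.
\emph{SODA}, 2017.
\bibitem{CCS20} P.~Chalermsook, J.~Chuzhoy, and T.~Saranurak. Pinning down
the strong Wilber 1 bound for binary search trees. \emph{APPROX}, 2020.
arXiv:1912.02900.
\bibitem{CGKMS18} P.~Chalermsook, M.~Goswami, L.~Kozma, K.~Mehlhorn, and
T.~Saranurak. Multi-finger binary search trees. \emph{ISAAC}, 2018.
\bibitem{CHH26} P.~Chmel, B.~Haeupler, R.~Hlad\'ik, M.~Kouck\'y,
A.~Roeyskoe, V.~Rozho\v{n}, O.~Sladk\'y, and R.~E. Tarjan. Splay trees are
almost dynamically optimal. arXiv:2607.18498, 2026.
\bibitem{DHIKP09} E.~D. Demaine, D.~Harmon, J.~Iacono, D.~Kane, and
M.~P\u{a}tra\c{s}cu. The geometry of binary search trees. \emph{SODA}, 2009.
\bibitem{DHIP07} E.~D. Demaine, D.~Harmon, J.~Iacono, and
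M.~P\u{a}tra\c{s}cu. Dynamic optimality---almost. \emph{SIAM J. Comput.}
37(1), 2007.
\bibitem{DILO13} E.~D. Demaine, J.~Iacono, S.~Langerman, and \"O.~\"Ozkan.
Combining binary search trees. \emph{ICALP}, 2013.
\bibitem{JLWY24} S.~Jiang, V.~Lecomte, O.~Weinstein, and
S.~Yingchareonthawornchai. Hardness amplification for dynamic binary search
trees. \emph{ISAAC}, 2024.
\bibitem{Knu98} D.~E. Knuth. \emph{The Art of Computer Programming},
volume~3, second edition. Addison-Wesley, 1998.
\bibitem{Lew26} M.~Lewenstein. Greedy BST is $O(\log\log n)$-competitive.
arXiv:2611.35169, 2026.
\bibitem{LRL26} T.~Lu, R.~Ren, and S.~Liu. List update with per-page maximum
delay. arXiv:2611.13750, 2026.
\bibitem{Luc88} J.~M. Lucas. Canonical forms for competitive binary search
tree algorithms. Technical Report DCS-TR-250, Rutgers University, 1988.
\bibitem{ST85} D.~D. Sleator and R.~E. Tarjan. Self-adjusting binary search
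trees. \emph{J. ACM} 32(3), 1985.
\bibitem{STT88} D.~D. Sleator, R.~E. Tarjan, and W.~P. Thurston. Rotation
distance, triangulations, and hyperbolic geometry. \emph{J. Amer. Math.
Soc.} 1(3), 1988.
\bibitem{vEB77} P.~van Emde Boas. Preserving order in a forest in less than
logarithmic time and linear space. \emph{Inform. Process. Lett.} 6(3), 1977.
\bibitem{Wil89} R.~Wilber. Lower bounds for accessing binary search trees
with rotations. \emph{SIAM J. Comput.} 18(1), 1989.
\end{thebibliography}
\end{document}
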